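# Symmetry Breaking on All Levels of Resilient Design: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Resilient design problems have three levels: a design, a failure, and a response. If the full symmetric group permutes a set of components, all three levels can be sorted at once. We ask for which permutation groups this is possible. More precisely, we want to fix one representative per orbit on each level such that the resilience inequalities stay correct for every invariant recourse set and every number of failures. We show that such representatives exist if and only if the orbits of the group on subsets form a distributive lattice. They are then described by inequalities of the form $x_i\ge x_j$. Using the known list of 3-homogeneous groups, we determine all these groups. Up to having the same orbits on subsets, they are the direct products of wreath products of two symmetric groups and of eight exceptional groups of degree at most 12, among them the Mathieu groups $M_{11}$ and $M_{12}$.

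**Keywords:** multi-level optimization, resilience, symmetry handling, permutation groups, distributive lattices

## 1 Introduction

Technical systems often contain interchangeable components, which cause a solver to visit many equivalent solutions. In a single-level problem, one may keep an arbitrary representative of each symmetry class. In the design of resilient systems, the representatives of different levels have to fit together: a response that is equivalent to an available one need not be available itself.

The goal of this paper is to determine all symmetry groups for which compatible representatives exist. We use the framework of Pfetsch and Schmitt [13] and identify subsets of the components $[n]=\{1,\dots,n\}$ with binary vectors. The *recourse set* $\tilde{\mathcal X}\subseteq 2^{[n]}$ contains the sets of components on which the system can be operated. A design $x$ is *$k$-resilient* if $x\setminus z$ contains a member of $\tilde{\mathcal X}$ for every failure scenario $z$ with $|z|\le k$. By [13, Lemma 2.4], this is equivalent to

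$$
\alpha^\top x\ge k+1\quad\text{for all }\alpha\in\{0,1\}^n\text{ with }\alpha^\top\tilde x\ge1\ \ \forall\,\tilde x\in\tilde{\mathcal X}. \tag{1}
$$

Their algorithm consists of three nested searches: over designs $x$, cuts $\alpha$, and responses $\tilde x$.

Suppose that the full symmetric group acts on the first $\ell$ components. By [13, Lemma 2.8], one may require that $x$ and $\tilde x$ are non-increasing and $\alpha$ is non-decreasing on these components. On their gas networks, this sorting of the inner levels reduces the mean solving time from about 166 s to about 25 s. We ask for which other groups such a lemma holds.

Our answer refers to the following setting:

1. The representatives are fixed in advance and depend only on the group. They must be correct for every invariant recourse set and every $k\ge0$. An individual instance may admit further reductions.
2. Every component can fail. Remark 2 extends the positive results to components that cannot.
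3. A response may leave intact components unused, as in [13].

### 1.1 Contribution and Outline

We obtain three results:

- For an arbitrary group, we characterize the restrictions of the three levels that keep (1) correct.
- We show that an inner level can be freed of all symmetry if and only if the orbits on subsets form a distributive lattice. In that case, precedence constraints free all three levels at once.
- We classify these groups. The necessity part uses the list of 3-homogeneous groups, and hence the classification of finite simple groups.

Section 2 states the main theorem and proves its order-theoretic part. Section 3 contains the classification. Section 4 gives consequences for resilient design, and Section 5 concludes.

### 1.2 Literature Overview

Symmetry handling for single-level problems is surveyed by Margot [12]. Kaibel and Pfetsch [9] treat permutations of matrix columns through orbitopes. For quantified Boolean formulas, Kauers and Seidl [11] break symmetry for both kinds of variables. Their constraints on later variables depend on earlier ones. The restrictions in [13] and here are independent of the outer levels, so the same inner problems serve for all designs.

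For real vectors, the analogous question is settled. Eaton and Perlman [6] extended the rearrangement inequality to finite reflection groups, and Steerneman [15] proved a converse; see also [7, Theorem 1.3]. Similarly, Verschae et al. [16] show that only reflection groups have fundamental domains with a unique point of every real orbit. Among permutation groups, this leaves the direct products of symmetric groups, which are the groups covered in [13]. We show that binary vectors allow more.

The poset of orbits on subsets is a classical object of Sperner theory, see Stanley [14]. Two facts that we use are well known there: wreath products of two symmetric groups give the lattices of Young diagrams in a rectangle, and adding and deleting points obey a commutation relation, which is our identity (4). Beaumont and Peterson [1] determined the groups whose orbit poset is a chain. Betz et al. [2] list the groups with at most $n+15$ orbits on subsets. We are not aware of an earlier classification of the distributive case.

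### 1.3 Standard Results

An *ideal* of a poset is a downward closed subset. We use Birkhoff's theorem [3] in two forms. A distributive lattice of length $n$ is isomorphic to the lattice of ideals of an $n$-element poset. A family of subsets of $[n]$ that is closed under union and intersection and contains a chain of $n+1$ sets is the family of ideals of a partial order on $[n]$.

A group is *3-homogeneous* if it is transitive on 3-sets. If it has degree $n\ge8$ and does not contain the alternating group, it is one of the following, see [10] and [8, Section 4.1]:

- **(i)** $AGL(1,8)$, $A\Gamma L(1,8)$, $A\Gamma L(1,32)$, $AGL(\delta,2)$ with $\delta\ge3$, or $2^4{:}A_7\le AGL(4,2)$;
- **(ii)** a group between $PSL(2,r)$ and $P\Gamma L(2,r)$, acting on the $r+1$ points of the projective line;
- **(iii)** $M_{11}$ of degree 11 or 12, $M_{12}$, $M_{22}$, $\operatorname{Aut}(M_{22})$, $M_{23}$, or $M_{24}$.

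The group $M_{24}$ preserves the binary Golay code, a linear code of minimum distance 8. Its words of weight 8 are the *octads*. Distinct octads share 0, 2, or 4 points, and each case occurs for every octad. The stabilizer of an octad acts as $AGL(4,2)$ on the other 16 points, and the stabilizer of one of these points induces $A_8$ on the octad [5, Chapter 10]. For the small designs used below, see [4, 5].

## 2 Exact Reductions

Let $G$ be a permutation group on $[n]$. Two sets are *equivalent*, $S\sim S'$, if they lie in the same orbit; we then call $S'$ a *copy* of $S$. We write $S\preceq S'$ if $S'$ contains a copy of $S$. This relation turns the orbits into the *orbit poset* of $G$. Two groups are *orbit-equivalent* if they have the same orbits on subsets.

**Definition 2.1.** A *reduction* is a triple $(\mathcal D,\mathcal A,\mathcal R)$ of families of admitted designs, cuts, and responses such that $\mathcal D$ meets every orbit. It is *exact* if the following holds for all $G$-invariant $\tilde{\mathcal X}$, all $k\ge0$, and all $x\in\mathcal D$: the design $x$ is $k$-resilient if and only if

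$$
\alpha^\top x\ge k+1\quad\text{for all }\alpha\in\mathcal A\text{ with }\alpha^\top\tilde x\ge1\ \ \forall\,\tilde x\in\tilde{\mathcal X}\cap\mathcal R. \tag{2}
$$

It is *complete* if at least one of $\mathcal A$ and $\mathcal R$ contains no two equivalent sets.

**Definition 2.2.** A partial order on $[n]$ is a *sorting order* for $G$ if every set $S$ is equivalent to exactly one ideal $\tau(S)$, and $S\subseteq S'$ implies $\tau(S)\subseteq\tau(S')$.

The wreath product $\mathrm{Sym}_\ell\wr\mathrm{Sym}_m$ acts on $m$ *modules* of $\ell$ points each. It permutes the modules and, independently, the points within each module.

**Theorem 2.3.** *For a permutation group $G$ on $[n]$, the following are equivalent:*

- **(a)** *$G$ admits a complete exact reduction.*
- **(b)** *$G$ has a sorting order.*
- **(c)** *The orbit poset of $G$ is a distributive lattice.*
- **(d)** *$G$ is orbit-equivalent to a direct product of groups on disjoint sets, each of which is some $\mathrm{Sym}_\ell\wr\mathrm{Sym}_m$ with $\ell,m\ge1$ or one of the groups in Table 1.*

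*In every complete exact reduction, $\mathcal D$ consists of the ideals of a sorting order and $\mathcal A$ of their complements. Conversely, every sorting order gives a complete exact reduction in this way, with $\mathcal R=\mathcal D$.*

**Table 1:** The exceptional groups. Here $t$ is the least size with more than one orbit, and $(\mu,\nu)$ is explained in Section 3.1. The numbers of orbits on subsets are taken from [2, Section 4].

| group | $n$ | invariant design | # orbits | $t$ | $(\mu,\nu)$ |
|---|---|---|---|---|---|
| $PSL(2,5)$ | 6 | 2-$(6,3,2)$ | $n+2$ | 3 | $(1,1)$ |
| $PSL(3,2)$ | 7 | $S(2,3,7)$ | $n+3$ | 3 | $(1,2)$ |
| $AGL(3,2)$ | 8 | $S(3,4,8)$ | $n+2$ | 4 | $(1,1)$ |
| $PGL(2,7)$ | 8 | 3-$(8,4,3)$ | $n+2$ | 4 | $(1,1)$ |
| $P\Gamma L(2,9)$ | 10 | $S(3,4,10)$ | $n+4$ | 4 | $(2,2)$ |
| $M_{11}$ | 11 | $S(4,5,11)$ | $n+3$ | 5 | $(1,2)$ |
| $M_{11}$ | 12 | 3-$(12,6,2)$ | $n+7$ | 4 | $(3,3)$ |
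| $M_{12}$ | 12 | $S(5,6,12)$ | $n+2$ | 6 | $(1,1)$ |

### 2.1 Characterization of Exactness

It is convenient to replace cuts by their complements, so let $\mathcal B=\{[n]\setminus\alpha:\alpha\in\mathcal A\}$.

**Lemma 2.4.** *A reduction is exact if and only if both of the following hold:*

- **(E1)** *For $B\in\mathcal B$, every subset of $B$ has a copy in $\mathcal R$ that is contained in $B$.*
- **(E2)** *For $x\in\mathcal D$, every subset of $x$ has a copy in $\mathcal B$ that is contained in $x$.*

*In particular, exact reductions satisfy $\mathcal D\subseteq\mathcal B\subseteq\mathcal R$.*

*Proof.* Call a set *dead* if it contains no member of $\tilde{\mathcal X}$, and *seemingly dead* if it contains no member of $\tilde{\mathcal X}\cap\mathcal R$. With $\min\emptyset=\infty$, put

$$
\rho(x)=\min\{|x\setminus B|:B\text{ dead}\},\qquad
\rho'(x)=\min\{|x\setminus B|:B\in\mathcal B\text{ seemingly dead}\}.
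$$

The design $x$ is $k$-resilient if and only if $\rho(x)>k$, and (2) says $\rho'(x)>k$. Thus, exactness means that $\rho=\rho'$ on $\mathcal D$ for all invariant $\tilde{\mathcal X}$.

Assume (E1) and (E2). By (E1), seemingly dead members of $\mathcal B$ are dead, so $\rho'\ge\rho$. If $\rho(x)$ is finite, it is attained by a subset of $x$, and (E2) gives $\rho'(x)\le\rho(x)$.

Conversely, assume exactness and note that $[n]\in\mathcal D$. Given $B\in\mathcal B$, let $\tilde{\mathcal X}$ consist of the sets that have no copy $R\in\mathcal R$ with $R\subseteq B$. Then $B$ is seemingly dead, so $\rho([n])\le n-|B|$. Hence there is a dead set $B^*$ of size $|B|$. Every subset of $B^*$ has a copy in $\mathcal R$ within $B$. For $B^*$ itself this gives $B^*\sim B$, and (E1) follows.

Given $S\subseteq x\in\mathcal D$, let $\tilde{\mathcal X}=\{Y:Y\not\preceq S\}$. The dead sets are those with $Y\preceq S$, so $\rho(x)=|x|-|S|$. Thus, some seemingly dead $B\in\mathcal B$ satisfies $|x\cap B|=|S|$. By (E1), $B$ is dead. Therefore $B\subseteq x$ and $B\sim S$, which is (E2). □

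### 2.2 Sorting Orders

We write $S+e$ and $S-e$ for adding and deleting an element, and ${\downarrow}p$ for the smallest ideal containing $p$. The next lemma proves all parts of Theorem 2.3 that do not involve (d).

**Lemma 2.5.** *Conditions (a), (b), and (c) are equivalent, and the last two statements of Theorem 2.3 hold.*

*Proof.* Consider a complete exact reduction. Since $\mathcal D\subseteq\mathcal B\subseteq\mathcal R$, the families $\mathcal D$ and $\mathcal B$ coincide and contain exactly one copy $\tau(S)$ of each set $S$. By (E2), $\tau$ is monotone. For $I,J\in\mathcal D$, the set $\tau(I\cup J)$ contains $I\cup J$ and has the same size, so $I\cup J\in\mathcal D$. Likewise $I\cap J\in\mathcal D$. The image of a maximal chain of sets is a chain of $n+1$ members of $\mathcal D$. Hence $\mathcal D$ is the family of ideals of a sorting order.

The ideals of a sorting order satisfy (E1) and (E2) with $\mathcal D=\mathcal B=\mathcal R$, and they form a lattice isomorphic to the orbit poset. Thus, (b) implies (a) and (c).

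Assume (c). The orbit poset is isomorphic to the lattice of ideals of an $n$-element poset $P$. Let $\pi(S)$ be the ideal corresponding to $S$, so that $|\pi(S)|=|S|$. Take a linear extension $p_1,\dots,p_n$ of $P$. We choose distinct points $e_1,\dots,e_n$ such that $S(I)=\{e_i:p_i\in I\}$ satisfies $\pi(S(I))=I$ for all ideals $I$.

Suppose this has been done for the ideals within $\{p_1,\dots,p_{j-1}\}$. Choose $e_j$ with $\pi(S({\downarrow}p_j-p_j)+e_j)={\downarrow}p_j$. This point is new, since otherwise $p_j\in\pi(\{e_1,\dots,e_{j-1}\})$. For an ideal $I$ with $p_j\in I\subseteq\{p_1,\dots,p_j\}$, the ideal $\pi(S(I))$ contains $I-p_j$ and ${\downarrow}p_j$. By size, it equals $I$. Identifying $p_i$ with $e_i$ now gives a sorting order. □

*Remark 1.* Requiring exactness only for upward closed recourse sets yields no additional groups. In the test for (E1), let $\tilde{\mathcal X}$ instead contain the sets $Y$ with $Y\not\preceq R$ for all $R\in\mathcal R$, $R\subseteq B$. The same argument gives $B\in\mathcal R$. Seemingly dead members of $\mathcal B$ are then dead, and the test for (E2) is already upward closed. This is all that the implication from (a) to (b) needs.

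## 3 Classification of the Groups

It remains to show that (b) and (d) are equivalent. We repeatedly use that complementation reverses the orbit poset. In particular, the orbits on sets of size at most $n/2$ determine all orbits.

### 3.1 Existence

**Lemma 3.1.** *Condition (d) implies (b).*

*Proof.* For a direct product, take the disjoint union of sorting orders of the factors.

Under $\mathrm{Sym}_\ell\wr\mathrm{Sym}_m$, the orbit of a set is determined by its *shape*, the sorted list of its intersection sizes with the modules. The shape is monotone under inclusion. The ideals of the product order on $[m]\times[\ell]$ are the Young diagrams, one for each shape. So this is a sorting order.

For the groups in Table 1 we verify (c). The set

$$
L_{\mu,\nu}=\{(i,j)\in\mathbb Z^2:0\le i\le\mu,\ 0\le j\le\nu,\ i\le j+1\}
$$

is closed under coordinatewise minima and maxima, so it is a distributive lattice. We show that the orbit poset is $L_{\mu,\nu}$ with a chain attached below and above, where $(i,j)$ stands for sets of size $t-1+i+j$.

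If there are $n+2$ orbits, complementation forces the extra orbit to have size $n/2$. This gives $L_{1,1}$. In the other cases we describe invariant classes of sets. Together with their complements and one class for each remaining size, their number equals the number of orbits. Hence they are the orbits.

For the Steiner systems $S(t-1,t,n)$ with $n=7,10,11$, let $(1,0)$ be the blocks and $(0,1)$ the other $t$-sets. A $(t+1)$-set contains at most one block. Let $(1,1)$ be those that contain one, of which there are 28, 180, and 396. Let $(0,2)$ be the remaining 7, 72, and 66. Then $(1,1)$ covers $(1,0)$ and $(0,1)$, while $(0,2)$ covers only $(0,1)$.

For $M_{11}$ of degree 12, the design has 22 blocks, any two of which share at most three points. Let $(0,1)$, $(0,2)$, $(0,3)$ be the subsets of blocks of size 4, 5, 6. There are 330, 132, and 22 of them. Let $(1,0)$ and $(1,1)$ be the other 165 sets of size 4 and 660 sets of size 5. Let $(1,2)$ be the $22\cdot36=792$ sets of size 6 that meet a block in five points, and $(2,1)$ the remaining 110. Four points of a block and a point outside it lie in no block. Thus, $(1,1)$ covers $(1,0)$ and $(0,1)$, and $(1,2)$ covers $(1,1)$ and $(0,2)$. By definition, $(0,2)$, $(0,3)$, and $(2,1)$ cover only $(0,1)$, $(0,2)$, and $(1,1)$, respectively.

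In these last cases of degree 10 and 12, the orbits on $(n/2)$-sets have distinct lengths and are thus closed under complementation. So the upper half of the poset arises from the lower half by $(i,j)\mapsto(\mu-j,\mu-i)$, as it does in $L_{\mu,\mu}$. □

### 3.2 Counting Lemmas

For the rest of Section 3, let $G$ have a sorting order. We call $\tau(S)$ the *type* of $S$. Note that $S'\preceq S$ if and only if $\tau(S')\subseteq\tau(S)$. Monotonicity gives the *union rule*: $\tau(S\cup S')=\tau(S)\cup\tau(S')$ whenever both sides have the same size. The *intersection rule* is analogous.

**Lemma 3.2.** *The group $G$ is orbit-equivalent to the direct product of the groups it induces on its point orbits. Each of these has a sorting order.*

*Proof.* A point orbit $\Omega$ is equivalent only to itself, so it is an ideal. We have $\tau(S\cap\Omega)\subseteq\tau(S)\cap\Omega$, with equality by size. Thus, $\tau(S)$ is the union of the sets $\tau(S\cap\Omega)$, and the order restricted to $\Omega$ is a sorting order. □

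The following test excludes several large groups later.

**Lemma 3.3.** *Let all one-point deletions of $C$ be equivalent, and let $C\subseteq Z$. If $e,f\in Z$ and neither $Z-e$ nor $Z-f$ contains a copy of $C$, then $Z-e\sim Z-f$.*

*Proof.* The ideal $\tau(C)$ has only one maximal element $p$. So a set contains a copy of $C$ if and only if its type contains $p$. Both $Z-e$ and $Z-f$ therefore have type $\tau(Z)-p$. □

Let $S$ have type $I$. An element $p\notin I$ is *addable* if $I+p$ is an ideal. For such $p$, let $u(I,p)$ be the number of points $e$ with $\tau(S+e)=I+p$. For $q$ maximal in $I$, let $d(I,q)$ be the number of points $e$ with $\tau(S-e)=I-q$. These numbers are positive and independent of $S$. If $N(I)$ is the length of the orbit of $I$, then

$$
\sum_q d(I,q)=|I|,\qquad \sum_p u(I,p)=n-|I|,\qquad N(I)\,u(I,p)=N(I+p)\,d(I+p,p). \tag{3}
$$

**Lemma 3.4.** *Let $q$ be maximal in $I$. If $p\ne q$ is addable to $I-q$, then $d(I+p,q)\le d(I,q)$ and*

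$$
u(I,p)\,d(I+p,q)=d(I,q)\,u(I-q,p). \tag{4}
$$

*If $p'\notin\{p,q\}$ is also addable to $I-q$, then*

$$
d(I,q)\,d(I+p+p',q)=d(I+p,q)\,d(I+p',q). \tag{5}
$$

*Proof.* Fix $S$ of type $I$. If deleting $v$ from $S+e$ removes $q$ from the type, then $v\in S$, and deleting $v$ from $S$ also removes $q$. This proves the inequality.

Let $p_1,\dots,p_j$ be the list $p$ or the list $p,p'$. For $v\in S$ and $e_1,\dots,e_j\notin S$, put $Z=S+e_1+\dots+e_j-v$ and consider two conditions:

- **(A)** $\tau(S-v)=I-q$, and $\tau(S-v+e_i)=I-q+p_i$ for all $i$.
- **(B)** $\tau(S+e_i)=I+p_i$ for all $i$, and $\tau(Z)=I+p_1+\dots+p_j-q$.

The union rule shows that (A) implies (B). Since $S-v=S\cap Z$ and $S-v+e_i=(S+e_i)\cap Z$, the intersection rule gives the converse. Counting the tuples in both descriptions yields

$$
d(I,q)\prod_i u(I-q,p_i)=d(I+p_1+\dots+p_j,q)\prod_i u(I,p_i).
$$

For $j=1$ this is (4). Substituting (4) into the case $j=2$ gives (5). □

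By Lemma 3.2, we may assume that $G$ is transitive. If there is only one orbit of each size, $G$ is orbit-equivalent to $\mathrm{Sym}_n$. Otherwise, let $t$ be the least size with more than one orbit, so $2\le t\le n/2$.

Let $T$ be the unique type of size $t-1$, and write $\langle p_1\cdots p_j\rangle$ for $T+p_1+\dots+p_j$. All smaller ideals lie in $T$. Hence each $p$ addable to $T$ satisfies ${\downarrow}p=\langle p\rangle$ and $d(\langle p\rangle,p)=t$.

**Lemma 3.5.** *There are exactly two types of size $t$.*

*Proof.* Suppose that $p_1,p_2,p_3$ are addable to $T$, and put $a_{ij}=d(\langle p_ip_j\rangle,p_i)$. Then $a_{ij}+a_{ji}=t+1$. Applying (5) to each maximal element of $\langle p_1p_2p_3\rangle$ and summing by (3) gives

$$
t(t+2)=a_{12}a_{13}+a_{21}a_{23}+a_{31}a_{32}.
$$

The right side is affine in each of $a_{12},a_{23},a_{31}\in[1,t]$. At the corners of this box, it equals $3t$ or $t^2+t+1$. Both values are less than $t(t+2)$ for $t\ge2$, a contradiction. □

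Denote the two types by $\langle p\rangle$ and $\langle q\rangle$, and call their members *$p$-sets* and *$q$-sets*. Put

$$
a=d(\langle pq\rangle,p),\quad b=d(\langle pq\rangle,q),\quad \lambda_p=u(T,p),\quad \lambda_q=u(T,q).
$$

A set of type $\langle pq\rangle$ contains exactly $b$ $p$-sets and $a$ $q$-sets. Every other $(t+1)$-set is *$p$-pure* or *$q$-pure*, that is, it contains only one kind. From (3) and (4) we get

$$
a+b=t+1,\quad \lambda_p+\lambda_q=n-t+1,\quad a\,u(\langle p\rangle,q)=t\lambda_q,\quad b\,u(\langle q\rangle,p)=t\lambda_p. \tag{6}
$$

**Lemma 3.6.** *If $a\ge2$, all $q$-pure $(t+1)$-sets are equivalent. The same holds for $b$ and $p$.*

*Proof.* Suppose that $\langle qq_1\rangle$ and $\langle qq_2\rangle$ are distinct $q$-pure types. Then $q_i$ lies above $q$, so $d(\langle qq_i\rangle,q_i)=t+1$. Put $c_i=d(\langle pqq_i\rangle,p)$ and $g_i=d(\langle qq_1q_2\rangle,q_i)$. By (3), we have $d(\langle pqq_i\rangle,q_i)=t+2-c_i$ and $g_1+g_2=t+2$. By Lemma 3.4, we may assume $1\le c_1\le c_2\le a$.

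Apply (5) to the three maximal elements of $\langle pqq_1q_2\rangle$ and sum:

$$
\frac{g_1(t+2-c_1)+g_2(t+2-c_2)}{t+1}+\frac{c_1c_2}{a}=t+3.
$$

This rearranges to $g_1c_1+g_2c_2-1=(t+1)c_1c_2/a$. On the other hand,

$$
g_1c_1+g_2c_2-1\ \ge\ (t+2)c_1-1\ \ge\ (t+1)c_1\ \ge\ (t+1)c_1c_2/a.
$$

Equality throughout forces $c_2=c_1=1$ and $c_2=a$, contradicting $a\ge2$. □

When the lemma applies and pure sets exist, we denote their types by $\langle qq'\rangle$ and $\langle pp'\rangle$.

### 3.3 Two Orbits on Pairs

**Lemma 3.7.** *If $t=2$, then $G$ is orbit-equivalent to some $\mathrm{Sym}_\ell\wr\mathrm{Sym}_m$.*

*Proof.* We may assume $(a,b)=(2,1)$. Two intersecting $p$-sets then span a $p$-pure triple. So the $p$-sets are the pairs within the classes of an invariant partition. By transitivity, it consists of $m\ge2$ modules of equal size $\ell\ge2$. We show that the shape of a set determines its type.

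Otherwise, take types $I_1\ne I_2$ of least size with the same shape. Their size is at least 3. By minimality, their one-point deletions have the same types. Any such type equals $I_1\cap I_2$, so $I_i={\downarrow}p_i$ for some $p_i$. All deletions have the same shape, so the shape of $I_i$ is a rectangle.

The ideal $J=I_1\cup I_2$ has exactly the maximal elements $p_1$ and $p_2$. All its deletions therefore have the same shape, and the shape of $J$ is a rectangle as well. Two rectangles that differ in one cell are both rows or both columns.

Suppose first that $I_1$ and $I_2$ have shape $(h)$. Choose $S,e_1,e_2$ in one module with $\tau(S+e_i)=I_i$. Choose $S',e$ in another module with $\tau(S'+e)=I_2$. The set $Y=S\cup S'$ has shape $(h-1,h-1)$, so its type contains neither $p_1$ nor $p_2$. Thus, $Y+e_1+e_2$ and $Y+e_1+e$ both have type $\tau(Y)+p_1+p_2$. But their shapes $(h+1,h-1)$ and $(h,h)$ differ.

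Now suppose that the shapes are $(1,\dots,1)$. Take $S$ of type $J$ and $v_i\in S$ with $\tau(S-v_i)=I_i$. Let $w_i\ne v_i$ lie in the module of $v_i$. Since $S$ contains no $p$-set, both $S+w_1$ and $S+w_2$ have type $J+p$. An element of $G$ mapping the first to the second maps the only $p$-set $\{v_1,w_1\}$ to $\{v_2,w_2\}$. It therefore maps $S-v_1$ to $S-v_2$, a contradiction. □

### 3.4 Two Orbits on Triples

**Lemma 3.8.** *If $t=3$, then $G$ is orbit-equivalent to $PSL(3,2)$ of degree 7 or $PSL(2,5)$ of degree 6.*

*Proof.* We may assume that $(a,b)$ is $(3,1)$ or $(2,2)$.

**Case $(3,1)$.** Two $p$-sets sharing two points span a $p$-pure 4-set. So the $p$-sets are the collinear triples of a linear space whose lines have $\lambda_p+2\ge3$ points. By Lemma 3.6, every 5-set containing a $p$-set and a $q$-pure 4-set has type $\langle pqq'\rangle$.

One such set consists of the common point of two lines and two further points on each. It has exactly two collinear triples. A 5-set with exactly one collinear triple would also have type $\langle pqq'\rangle$, so no such set exists.

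Take a line $L$, three points $w_1,w_2,w_3\in L$, and $v\notin L$. For any other point $e\notin L$, the set $\{w_1,w_2,w_3,v,e\}$ needs a second collinear triple. Hence $e$ lies on one of the lines $vw_i$. Every line through $v$ contains such a point $e$, so exactly three lines pass through $v$. It follows that $|L|=3$ and $n=7$. The space is the Fano plane, so $G\le PSL(3,2)$. Both groups have two orbits on triples and are therefore orbit-equivalent.

**Case $(2,2)$.** Every 4-set contains an even number of $p$-sets. Let $M$ be an inclusionwise maximal set without a $p$-set. Only $p$ is addable to $\tau(M)$, so $\tau(M)$ is the largest ideal avoiding $p$. Thus, all such sets have the same size $s\ge3$.

For $w\notin M$, join $v,v'\in M$ if $\{v,v',w\}$ is a $p$-set. Every triple in $M$ spans an even number of edges, and there is an edge by maximality. So this graph is complete bipartite, and $w$ *splits* $M$ into two nonempty parts.

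Suppose $s\ge4$. If $w$ splits a 4-subset $Q$ of $M$ as $1{:}3$ or $2{:}2$, then $Q+w$ contains three or four $p$-sets, respectively. By Lemma 3.6, $Q+w$ has type $\langle pqq'\rangle$ in both cases. Hence only one of the two kinds of split occurs, over all choices of $M$ and $w$.

Assume that it is $1{:}3$. Then every outside point singles out one point of $M$. Let $w$ single out $v$. The set $M'=M-v+w$ contains no $p$-set and has size $s$, so it is also maximal. Consider $w'\notin M+w$.

- If $w'$ singles out $v$ in $M$, it does not split $M-v$. It thus singles out $w$ in $M'$.
- Otherwise, it singles out a point of $M-v$. Since $|M-v|\ge3$, it singles out the same point in $M'$.

Choose $v'\in M-v$ that is not singled out by $w'$. In both cases, $\{v,v',w'\}$ and $\{w,v',w'\}$ have the same type. Since $\{v,w,v'\}$ is a $p$-set, parity shows that $\{v,w,w'\}$ is one too. Thus, all triples through $v$ and $w$ are $p$-sets, contradicting $\lambda_q>0$.

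So either $s=3$, or $s=4$ and all splits are $2{:}2$. Counting the $p$-sets with two points in $M$ gives $3\lambda_p=2(n-s)$ in both cases. By symmetry, $3\lambda_q=2(n-s')$ for some $s'\in\{3,4\}$. Modulo 3 we get $s=s'$, and (6) yields $n=4s-6$.

Suppose $s=4$, so $n=10$ and $\lambda_p=\lambda_q=4$. By (6), $u(\langle p\rangle,q)=6$, hence $u(\langle p\rangle,p')=1$. By (4), $u(\langle pq\rangle,p')\le2$, and likewise $u(\langle pq\rangle,q')\le2$. The values $u(\langle pq\rangle,\cdot)$ sum to 6, so a third element is addable to $\langle pq\rangle$. Adding two of these three elements gives three types of size 6, each with at least two maximal elements.

There are only three types of size 4, so these are all types of size 6. But all one-point extensions of $M$ are equivalent, so the type of $[n]\setminus M$ has only one maximal element. This is a contradiction.

Hence $n=6$ and $\lambda_p=2$. The $p$-sets form the unique 2-$(6,3,2)$ design, whose automorphism group is $PSL(2,5)$. This group contains $G$ and has the same two orbits on triples. □

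### 3.5 The 3-Homogeneous Case

**Lemma 3.9.** *If $t\ge4$, then $G$ is orbit-equivalent to one of the last six groups in Table 1.*

*Proof.* We have $n\ge8$, and $G$ appears in the list of Section 1.3. By Lemma 3.5, it has at most two orbits on 4-sets.

**Affine groups.** If $n=8$, then $t=4$, and $G$ has the same orbits as its overgroup $AGL(3,2)$. The group $A\Gamma L(1,32)$ has order $4960<\frac12\binom{32}{4}$, so it has too many orbits on 4-sets.

In the remaining cases, $G$ acts on $\mathbb F_2^\delta$ with $\delta\ge4$ and contains a linear map of order 7 that permutes the nonzero vectors of a 3-dimensional subspace $V$ cyclically. Let $C=V\setminus\{0\}$. All deletions of $C$ are equivalent. Choose $w,w'\notin V$ whose sum $c$ lies in $C$, and put $Z=C\cup\{w,w'\}$.

Every 3-dimensional affine subspace other than $V$ contains at most $4+2$ points of $Z$. So $C$ is the only copy of $C$ in $Z$. Deleting $c$ from $Z$ leaves eight vectors with sum zero, whereas deleting another point of $C$ leaves a nonzero sum. For sets of even size, having sum zero is an affine invariant. This contradicts Lemma 3.3.

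**Mathieu groups.** The actions of $M_{11}$ and $M_{12}$ appear in Table 1. Each other group in (iii) is a subgroup of $M_{24}$ that acts on the complement of a set $F$ with $|F|\le2$ and contains the pointwise stabilizer of $F$.

Choose an octad $C$ disjoint from $F$. Its stabilizer in $G$ induces on $C$ a group containing a subgroup of $A_8$ of index 1 or 15. An intransitive subgroup of $A_8$ has index divisible by 8, 28, 56, or 70. So this group is transitive on $C$, and all deletions of $C$ are equivalent.

Choose an octad $C'$ with $C\cap C'=\{e,e'\}$. Since the stabilizer of $C$ in $M_{24}$ is 2-transitive outside $C$, we may assume $C'\cap F=\emptyset$. The symmetric difference $D=C\triangle C'$ is a codeword of weight 12. A third octad in $C\cup C'$ would have four points in each of $C\setminus C'$ and $C'\setminus C$. It would then have distance 4 from $D$, which is impossible.

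Hence, for $v\in C'\setminus C$, the only octad in $Z=(C\cup C')-v$ is $C$. Let $f\in C\setminus C'$. The set $Z-e$ has distance 2 from $D$. The set $Z-f$ has distance 4 from $D$, and thus distance at least 4 from every codeword. They are inequivalent, contradicting Lemma 3.3.

**Projective groups.** Let $\mathbb F_r$ have degree $\varphi$ over its prime field. Via cross ratios, the orbits of $P\Gamma L(2,r)$ on 4-sets correspond to the classes of $\mathbb F_r\setminus\{0,1\}$ under $\xi\mapsto1-\xi$, $\xi\mapsto1/\xi$, and the field automorphisms. Each class has at most $6\varphi$ elements, and there can be at most two classes.

For odd $r$, one class is $\{-1,2,1/2\}$. Thus $r-2\le3+6\varphi$, which gives $r\in\{7,9,11\}$. For even $r$, we get $r-2\le12\varphi$, so $r\le64$. For $r=64$, the subfields $\mathbb F_4$ and $\mathbb F_8$ force a third class. Six values remain.

*$r=7$.* There are two classes, so $G$ has the same orbits as $PGL(2,7)$.

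*$r=8$.* The six cross ratios form one class even without field automorphisms. Thus, $G$ is transitive on 4-sets, contradicting $4\le t\le 9/2$.

*$r=9$.* The class $\{-1\}$ gives the blocks of $S(3,4,10)$, so $t=4$. Call the blocks $p$-sets. A 5-set contains at most one of them, so $a=4$ and no 5-set is $p$-pure. By Lemma 3.6, $G$ has at most two orbits on 5-sets. It thus has the same orbits as $P\Gamma L(2,9)$.

*$r=11$.* The classes have 3 and 6 elements. So $t=4$, and we may take $\lambda_p=3$, $\lambda_q=6$, which gives $N(\langle q\rangle)=330$. By (6), we have $24/a\le8$ and $12/b\le8$. Hence $(a,b)=(3,2)$ and $u(\langle q\rangle,p)=6$. Lemma 3.6 and (3) yield $u(\langle q\rangle,q')=2$ and $N(\langle qq'\rangle)=330\cdot2/5=132$. With $c=d(\langle pqq'\rangle,p)\ge1$, identity (4) reads

$$
u(\langle qq'\rangle,p)\,(6-c)=5\cdot6.
$$

The first factor is at most 7, so it equals 6 and $c=1$. By (3), $N(\langle pqq'\rangle)=792$. This does not divide $|PGL(2,11)|=1320$.

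*$r=16$.* The class $\mathbb F_4\setminus\{0,1\}$ gives the 4-subsets of the circles of the inversive plane $S(3,5,17)$. So $t=4$; call these subsets $p$-sets. All deletions of a circle $C$ are then equivalent. Choose $w,w'\notin C$ on a circle that meets $C$ in two points, and let $e$ be one of these two points.

The circles through $w$ and $w'$ partition $C$ into parts of size at most 2. Since $|C|=5$, some part is a single point $f$. The only circle in $Z=C\cup\{w,w'\}$ is $C$. Within $Z$, the point $e$ lies in five $p$-sets and $f$ in four. Hence $Z-e\not\sim Z-f$, contradicting Lemma 3.3.

*$r=32$.* Without field automorphisms there are five classes of size six, so $G=P\Gamma L(2,32)$. The five field automorphisms either fix these classes or permute them cyclically. Thus, $G$ is transitive on 4-sets and has at most two orbits on 5-sets. Every orbit length has the form $|G|/j$. However,

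$$
\binom{33}{5}\Big/|G|=\frac{237336}{163680}=\frac{29}{20}
$$

is not a sum of at most two unit fractions. □

Lemmas 3.2 and 3.7–3.9 show that (b) implies (d). Together with Lemmas 2.5 and 3.1, this proves Theorem 2.3.

## 4 Application Examples

A sorting order $P$ is imposed by the constraints

$$
x_i\ge x_j,\qquad \alpha_i\le\alpha_j,\qquad \tilde x_i\ge\tilde x_j\qquad\text{for all } i<_P j. \tag{7}
$$

Discarding the unsorted cuts does not weaken the continuous relaxation. Sorting orders also shrink the scenario formulation, for which symmetry handling was left unresolved in [13, Section 2.3].

**Corollary 4.1.** *Let $P$ be a sorting order for $G$, and let $\tilde{\mathcal X}$ be $G$-invariant.*

1. *If $x\in[0,1]^n$ satisfies its constraints in (7) and the inequalities (2) of the corresponding reduction, then it satisfies all inequalities (1).*
2. *An ideal $x$ is $k$-resilient if and only if it has a response to each scenario $z=I\setminus J$ with ideals $J\subseteq I$ and $|z|\le k$.*

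*Proof.* Let $\alpha$ be a cut in (1) and $B=[n]\setminus\alpha$. Then $\tau(B)$ is dead, so its complement $\alpha'$ occurs in (2). For every ideal $I$, we have $\tau(I\cap B)\subseteq I\cap\tau(B)$, hence $|I\cap\alpha|\ge|I\cap\alpha'|$. The point $x$ is a convex combination of its level sets, which are ideals. Thus $\alpha^\top x\ge(\alpha')^\top x$.

For the second part, suppose that $z\subseteq x$ admits no response. Then neither does the scenario $x\setminus\tau(x\setminus z)$, which has the same size. □

For $\ell$ identical parallel components, only intervals of failures have to be considered. The responses to these scenarios remain unsorted.

*Remark 2.* Suppose that some components cannot fail and $G$ preserves this distinction. Give these components weight $k+1$ in the definitions of $\rho$ and $\rho'$. Equivalent sets have equal weight, so the sufficiency proof of Lemma 2.4 is unchanged. Hence (7) is also correct for the general inequalities of [13, Lemma 2.4].

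**Example 4.2.** Consider $m$ interchangeable pumping stations with $\ell$ identical parallel pumps each. Let $x_{ij}$ indicate pump $j$ of station $i$. One may impose $x_{ij}\ge x_{i,j+1}$ and $x_{ij}\ge x_{i+1,j}$, the same constraints on $\tilde x$, and the reversed ones on $\alpha$. Each level then has $\binom{\ell+m}{m}$ binary points. Sorting only within stations, as in [13], leaves $(\ell+1)^m$. For $\ell=3$ and $m=10$, these numbers are 286 and 1,048,576.

**Example 4.3.** The following structures admit no complete exact reduction, whatever representatives are chosen.

- *Two or more identical branches, each with one pump and one valve, permuted as units.* This is the column symmetry of orbitopes. A pump with its own valve is not equivalent to a pump with another valve, which violates Lemma 3.2.
- *Identical plants made of identical stations made of identical pumps, with at least two of each.* The group is transitive with three orbits on pairs, which violates Lemma 3.5.
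- *A ring of $n\ge5$ identical links with dihedral symmetry.* For $n\ge6$ there are at least three orbits on pairs. For $n=5$ there are two, but no partition into modules as in Lemma 3.7.

## 5 Conclusion

We determined the permutation groups for which fixed representatives remove all symmetry from the three levels of resilient design, uniformly over all instances. For applications, the resulting rule is simple. Apart from eight small exceptions, this works for independent families of identical modules made of identical components, and only for groups with the same orbits as these. Precedence constraints then suffice. We have not tested them computationally.

For all other groups, Lemma 2.4 still describes the correct partial reductions, and it would be useful to know how small these can be. Two further questions are whether Section 3.5 can avoid the classification of finite simple groups, and which orbit posets are lattices without being distributive.
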